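# Selecting principal curves and sets within a Gaussian model of unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract** – Points of $\mathbb R^d$ are observed with isotropic Gaussian noise of unknown level $\sigma$. We compare candidate shapes by the speed at which their root mean square distance to the data grows when further noise is added, and we keep the fastest. The rule has no constant to calibrate, and it applies to arbitrary closed sets, even those fitted on the same data. We prove an oracle inequality with no assumption on the location of the points. If a candidate improves on the raw observations by a fixed multiple of $\sigma^2$ and is not too complex for the sample size, the excess risk of the selected set over the Bayes risk is at most a constant times that of the candidate, plus a vanishing remainder. When $\sigma\to0$ slowly enough and the points follow a rectifiable distribution of mean dimension less than $d$, the rule recovers $\sigma$, this dimension and the tangent planes, and it attains the Bayes risk to first order. For points along a simple rectifiable arc, it selects the true length among length-constrained principal curves. Slope estimation on long curves does not.

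**Index terms** – Principal curves, model selection, oracle inequality, unknown variance, generalized cross-validation.

**AMS 2020 Mathematics Subject Classification:** 62G05, 62H25, 28A75.

## 1 Introduction

A principal curve, in the sense of Hastie and Stuetzle [14], is a one-dimensional summary of a cloud of points $X_1,\dots,X_n\in\mathbb R^d$. In the version of Kégl, Krzyżak, Linder and Zeger [18], it is a minimizer $\hat f_\ell$ of

$$\Delta_n(f)=\frac1n\sum_{i=1}^n \operatorname{dist}(X_i,f)^2$$

among curves of length at most $\ell$. The difficulty is to choose $\ell$. Cross-validation does not help, because a curve that winds through the whole cloud is also close to new observations. Duchamp and Stuetzle [8] traced this failure to a saddle point property, and pointed to the automatic choice of complexity as an open problem.

Fischer [11] studied the question in the model

$$X_i=x_i^\star+\sigma\xi_i,\qquad i=1,\dots,n, \tag{1}$$

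where the $x_i^\star$ are unknown and the $\xi_i$ are independent standard Gaussian vectors. She obtained an oracle inequality for a penalty logarithmic in the length, in the spirit of the work of Caillerie and Michel [4] on simplicial complexes. This leaves three points open. The penalty involves $\sigma$ and unspecified constants, which in practice are tuned by the slope heuristics of Birgé and Massart [3]. The risk bound does not decrease with $n$: for a fixed curve other than a segment it is of order $d\sigma^2\ln(1/\sigma)$, whereas the raw observations have risk $d\sigma^2$. Finally, nothing is known about the selected length itself.

Other approaches address parts of the problem. Biau and Fischer [2] control the expected squared distance to the selected curve. Gerber and Whitaker [12] replace this distance by an orthogonality criterion. Kirov and Slepčev [19] show that the length penalty needed for linear stability depends on both $\sigma$ and the sampling density. Delattre and Fischer [7] prove Hausdorff consistency under a general vanishing noise, given bounds on the length and on the sampling density, and note that their theorem does not guarantee recovery of the length. For smooth manifolds, Little, Maggioni and Rosasco [20] estimate the dimension by multiscale principal components, and Fefferman, Ivanov, Lassas and Narayanan [10] reach Hausdorff accuracy $O(\sigma^2)$ when the dimension and geometric bounds are given. If no shape is required and $\sigma$ is known, empirical Bayes denoisers approach the Bayes risk (Saha and Guntuboyina [21]).

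We propose a single rule for curves, graphs, surfaces and all other closed sets. Add Gaussian noise of variance $t$ to the data, and let $\delta(t)$ be their root mean square distance to a set $S$. If $S$ is an affine space of dimension $k$ containing the $x_i^\star$, then $\delta(t)^2\approx(d-k)(\sigma^2+t)$, so that

$$2\delta'(0)\approx\sqrt{d-k}\,/\sigma .$$

If $S$ is too small, $\delta(0)$ is large and the added noise changes it little. If $S$ is too large, a displaced point finds another part of $S$ nearby, and again $\delta$ grows slowly. We therefore select the set from which the data escape fastest.

For affine spaces, $(2\delta'(0))^{-2}=\Delta_n/(d-k)^2$ is the generalized cross-validation score of Craven and Wahba [6], adapted to principal components by Josse and Husson [17]. Perturbing the data to measure degrees of freedom is due to Ye [26], and extrapolating in the added variance to Cook and Stefanski [5]. Stein's identity [23] for projections on closed sets was studied by Hansen and Sokol [13]. Our population criterion is score matching (Hyvärinen [16]) with the scale profiled out; see Tachella, Davies and Jacques [24] for a related treatment of unknown variance. These ideas identify the best residual only up to a multiplicative factor, which depends on $\sigma$. The new ingredient is a rigidity property of distance functions (Lemma 2.3), which determines this factor.

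Section 2 defines the criterion and states the oracle inequality. Section 3 draws its consequences for the dimension, the shape and the length. All proofs are in Section 4.

## 2 Selection by the escape rate

We work in model (1). The $x_i^\star$ are independent of one another and of the noise, with arbitrary laws $\mu_i$. Deterministic points, as in [11], are allowed. Put $\mu=\frac1n\sum_i\mu_i$, and let $X=x^\star+\sigma\xi$ be a new observation with $x^\star\sim\mu$. We write $|y|$ and $y\cdot z$ for the usual Euclidean norm and product, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2$ under the law of $(x^\star,\xi)$. Functions on $\mathbb R^d$ are evaluated at $X$.

Let $\rho(X)=\mathbb E[\sigma\xi\mid X]$. The smallest value of $\mathbb E|T(X)-x^\star|^2$ over all maps $T$ is the Bayes risk

$$R^\star=(d-\kappa)\sigma^2,\qquad\text{where }\kappa=\|\rho\|^2/\sigma^2 .$$

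The map that attains it depends on both $\mu$ and $\sigma$.

Let $\mathcal D=\{2^j: j\in\mathbb Z,\ |j|\le n\}$. A *candidate* is a pair $s=(S,\tau)$, where $S\subset\mathbb R^d$ is closed and nonempty and $\tau\in\mathcal D$ is an outlier threshold. Let $\Pi_s(y)$ be any nearest point of $S$ to $y$ if $\operatorname{dist}(y,S)<\tau$, and let $\Pi_s(y)=y$ otherwise. Its risk, with an extra charge $\tau^2$ for each outlier, is

$$R(s)=\mathbb E|\Pi_s(X)-x^\star|^2+\tau^2\,\mathbb P(\operatorname{dist}(X,S)\ge\tau).$$

If $s$ depends on the sample, it is held fixed in this expectation. Define

$$g_s(y)=\min(\operatorname{dist}(y,S),\tau),\qquad r_s(y)=\big(y-\Pi_s(y),\ \tau\mathbf 1_{\{\operatorname{dist}(y,S)\ge\tau\}}\big)\in\mathbb R^{d+1}.$$

Identifying $\mathbb R^d$ with $\mathbb R^d\times\{0\}$, we have

$$|r_s|=g_s,\qquad R(s)=\|r_s-\sigma\xi\|^2=R^\star+\|r_s-\rho\|^2. \tag{2}$$

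For $t\ge0$ and an independent standard Gaussian vector $Z$, set

$$\hat\delta_s(t)^2=\frac1n\sum_{i=1}^n\mathbb E_Z\, g_s(X_i+\sqrt tZ)^2,\qquad \delta_s(t)^2=\mathbb E\, g_s(X+\sqrt tZ)^2 .$$

To account for sampling error, fix independently of the sample a countable *dictionary* of nonempty closed sets $S_m$, with weights $w_m$ such that $\sum_m e^{-w_m}\le1$. With $d_H$ the Hausdorff distance, define

$$\operatorname{pen}(s)=\inf_m\Big\{2d_H(S,S_m)+\tau\sqrt{\frac{w_m+4\ln n}{n}}\Big\},$$

$$\operatorname{crit}(s)=\max_{\sqrt t\in\mathcal D}\ \frac2t\Big[\hat\delta_s(t)-\hat\delta_s(0)-3\operatorname{pen}(s)\Big]. \tag{3}$$

Let $\mathcal S$ be any family of nonempty closed sets, possibly built from the sample. We select a maximizer $\hat s=(\hat S,\hat\tau)$ of (3) over $\mathcal S\times\mathcal D$. It is enough to reach $1-1/n$ times the supremum, and the choice is arbitrary if the supremum is not positive. The fitted points, the estimated variance and the estimated dimension are

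$$\hat x_i=\Pi_{\hat s}(X_i),\qquad \hat\sigma^2=\frac{\hat\delta_{\hat s}(0)}{\operatorname{crit}(\hat s)},\qquad \hat k=d-\hat\delta_{\hat s}(0)\operatorname{crit}(\hat s).$$

None of these quantities involves $\sigma$ or $\mu$.

The analysis rests on three lemmas. The first controls the sampling error. It also covers the unobserved quantity

$$\tilde\delta_s(t)^2=\frac1n\sum_{i=1}^n g_s\big(x_i^\star+\sqrt{\sigma^2+t}\,\xi_i\big)^2 .$$

**Lemma 2.1.** *Let $n\ge18$. With probability at least $1-1/n$, for all candidates $s$ and all $\sqrt t\in\mathcal D\cup\{0\}$,*

$$|\hat\delta_s(t)-\delta_s(t)|\le\operatorname{pen}(s),\qquad|\tilde\delta_s(t)-\delta_s(t)|\le\operatorname{pen}(s).$$

The second shows that no set has an escape rate above $\sqrt\kappa/\sigma$, and that this rate is approached only when $r_s$ is nearly proportional to $\rho$.

**Lemma 2.2.** *Let $\sigma=1$ and $S\ne\mathbb R^d$. Then $\delta_s$ is positive and smooth on $[0,\infty)$, with $\delta_s(0)=\|r_s\|$ and $2\delta_s'(0)=\langle r_s,\rho\rangle/\|r_s\|$. Moreover, for a constant $C$ depending only on $d$,*

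$$2|\delta_s'(t)|\le\sqrt{\frac{\kappa}{1+\kappa t/d}},\qquad -C-\frac{C}{\delta_s(t)}\le\delta_s''(t)\le C .$$

The third is the rigidity property. If a residual field correlates with the noise, another residual field can be nearly proportional to it only with a factor close to one.

**Lemma 2.3.** *Let $\sigma=1$. Let $s,s_0$ be candidates, $a>0$, and $e=\|ar_s-r_{s_0}\|$. Then, for a constant $C$ depending only on $d$,*

$$|a-1|\,|\langle r_{s_0},\xi\rangle|\le Ce\,\big(1+a+\|r_{s_0}\|+e\big).$$

Together they give our main result.

**Theorem 2.1.** *For every $\gamma>0$ there are constants $c,C>0$, depending only on $d$ and $\gamma$, with the following property. Let $n\ge18$ and $2^{-n/2}\le\sigma\le2^{n/2}$. With probability at least $1-2/n$, for every family $\mathcal S$ and every $s_0\in\mathcal S\times\mathcal D$ such that*

$$R(s_0)\le(d-\gamma)\sigma^2\qquad\text{and}\qquad\operatorname{pen}(s_0)\le c\,\sigma, \tag{4}$$

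*we have*

$$\max\Big\{R(\hat s),\ \frac1n\sum_{i=1}^n|\hat x_i-x_i^\star|^2\Big\}\le R^\star+C\sigma^2\eta(s_0),$$

$$\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|+\Big|\hat k-\frac{R^\star}{\sigma^2}\Big|\le C\sqrt{\eta(s_0)},$$

*where*

$$\eta(s_0)=\frac{R(s_0)-R^\star}{\sigma^2}+\sqrt{\frac{\operatorname{pen}(s_0)}{\sigma}} .$$

Several comments follow.

The theorem requires no regularity of the sets, no condition on $\mu$, and no smallness of $\sigma$. The constant $C$ multiplies only the excess over the Bayes risk. The penalty serves only to absorb sampling error, and for a fixed candidate from the dictionary it tends to zero with $n$. Overfitting is prevented by the escape rate itself.

Two dictionaries are natural. If $N$ sets have been fitted by any methods on an independent training sample, take these sets with $w_m=\ln N$. This gives a validation rule whose remainder is of order $(\tau/\sigma)^{1/2}(\ln(Nn)/n)^{1/4}$.

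To avoid splitting the sample, use the *grid dictionary*. For $u\in\mathcal D$ and integers $N,l\ge1$, it contains every $N$-point subset of $u\{-2^l,\dots,2^l\}^d$, with weight

$$\ln(2n+1)+(N+l)\ln2+Nd\ln(2^{l+1}+1).$$

If $S\subset B(0,b)$ is covered by $N$ balls of radius $u\in\mathcal D$, rounding $S$ to the grid $u\mathbb Z^d$ gives

$$\operatorname{pen}(S,\tau)\le\sqrt d\,u+C\tau\sqrt{\frac{N\ln(2+b/u)+\ln n}{n}} . \tag{5}$$

Thresholding costs little compared with the plain projection on $S$, whose risk we denote by $R(S,\infty)$.

**Lemma 2.4.** *For a constant $C$ depending only on $d$,*

$$R(S,\tau)-R^\star\le5\big(R(S,\infty)-R^\star\big)+C\sigma^2e^{-\tau^2/(32\sigma^2)} .$$

Finally, no rule that ignores $\sigma$ can achieve $C=1$ for every $\gamma$, or allow $\gamma=0$. To see this, note that the models $\mu_i=\mathcal N(0,bI)$, $\sigma^2=1-b$, with $0\le b<1$, all produce the same data. Suppose that $\{0\}\in\mathcal S$. The oracle inequality at $b=0$ forces $\|\Pi_{\hat s}\|\to0$, so the excess risk at any $b$ is asymptotically at least $b^2d$. For $b=1/2$, a small ball around $0$ has a strictly smaller excess risk, and its risk is below $d\sigma^2$. For $b$ close to $1$, the set $\mathbb R^d$, whose risk is exactly $d\sigma^2$, has excess risk only $(1-b)^2d$.

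## 3 Geometric consequences

In this section the $x_i^\star$ are i.i.d. with a fixed law $\mu$, and we use the grid dictionary.

We first assume only that $\mu$ has tangent planes.

**(T)** For $\mu$-almost every $x$, there are a linear space $T_x$ of dimension $k(x)\le K$ and a number $\alpha(x)\in(0,\infty)$ such that, for every continuous compactly supported $\psi$,

$$u^{-k(x)}\int\psi\Big(\frac{y-x}u\Big)\,d\mu(y)\longrightarrow\alpha(x)\int_{T_x}\psi\,d\mathcal H^{k(x)}\qquad(u\to0).$$

Every measure with a density with respect to the Hausdorff measure $\mathcal H^k$ on a countably $k$-rectifiable set satisfies (T) [1, Theorem 2.83]. So does a mixture of such measures of different dimensions, by the Besicovitch differentiation theorem. Corners, crossings and strata of several dimensions are therefore allowed, and the densities need no bounds. Put $\bar k=\int k\,d\mu$.

**Theorem 3.1.** *Assume (T) with $\bar k<d$. Let $\sigma=\sigma_n\to0$ with $n\sigma^K/\ln(1/\sigma)\to\infty$, and let $\mathcal S$ contain all nonempty compact sets. Then the following hold in probability.*

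1. *$\hat\sigma/\sigma\to1$ and $\hat k\to\bar k$.*
2. *$\frac1n\sum_i|\hat x_i-x_i^\star|^2\le(\bar k+o(1))\sigma^2$, while $R^\star=(\bar k+o(1))\sigma^2$.*
3. *For all $A,\varepsilon>0$,*
$$\mu\Big\{x:\ \sup_{|z|\le A}\Big|\frac{\operatorname{dist}(x+\sigma z,\hat S)}\sigma-\operatorname{dist}(z,T_x)\Big|>\varepsilon\Big\}\to0 .$$

The third statement says that, around most points and at the scale of the noise, $\hat S$ coincides with the tangent plane. It has no offset, thickness, holes or additional branches at that scale. The limit of $R^\star/\sigma^2$ is the MMSE dimension of Wu and Verdú [25].

We return to the length. Let $d\ge2$, and let $f^\star:[0,L]\to\mathbb R^d$ be injective and parameterized by arc length, with $L>0$. Suppose that $x_i^\star=f^\star(U_i)$, where $U_i$ has an absolutely continuous law with support $[0,L]$. Let $\mathcal S$ consist of the ranges of the principal curves $\hat f_\ell$ for all $\ell$, fitted on the same sample. Their endpoints may be free, or fixed at those of $f^\star$ as in [11]. Write $\hat\ell$ for the selected index.

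**Theorem 3.2.** *If $\sigma\to0$ and $n\sigma/\ln(1/\sigma)\to\infty$, then $\hat\ell\to L$ in probability, and the conclusions of Theorem 3.1 hold with $\bar k=1$. Moreover, the curve $\hat f_{\hat\ell}$, suitably oriented and parameterized on $[0,L]$ at constant speed, converges uniformly to $f^\star$ in probability.*

The loss is thus at most $(1+o(1))\sigma^2$, to be compared with the bound of order $d\sigma^2\ln(1/\sigma)$ in [11]. No smoothness of the curve and no upper bound on $L$ are used.

Estimating the penalty constant from the slope on long curves does not have this property. Let $\varphi$ be increasing on $[\ell_0,\infty)$, with $\inf_\ell(\varphi(2\ell)-\varphi(\ell))>0$. The penalty shape of [11] qualifies when $\ell_0$ exceeds the distance between the endpoints. Put

$$\hat c_\Lambda=\frac{\Delta_n(\hat f_\Lambda)-\Delta_n(\hat f_{2\Lambda})}{\varphi(2\Lambda)-\varphi(\Lambda)} .$$

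**Proposition 3.1.** *In the setting of Theorem 3.2, fix $A>0$. For every large enough $\Lambda$, with probability tending to one, all minimizers of $\Delta_n(\hat f_\ell)+2\hat c_\Lambda\varphi(\ell)$ over $[\ell_0,2\Lambda]$ exceed $A$.*

Under smoothness, Theorem 2.1 also gives bounds at a small fixed noise level.

**Theorem 3.3.** *Let $\mu$ have a positive Lipschitz density on a compact $C^2$ submanifold $M$ without boundary, of dimension $1\le k<d$, and let $M\in\mathcal S$. There are $\sigma_0,C>0$, depending on $\mu$ and $d$, such that if $\sigma\le\sigma_0$ and $n\ge\sigma^{-5k-9}$, then with probability at least $1-2/n$,*

$$\|\Pi_{\hat s}-\Pi_M\|\le C\sigma^2,\qquad|\hat k-k|+|\hat\sigma/\sigma-1|\le C\sigma,$$

*where $\Pi_M$ is the projection on $M$. In particular, rounding $\hat k$ gives $k$.*

We do not claim that the remainder in Theorem 2.1 or the sample size in Theorem 3.3 is optimal. The criterion needs only distances to each candidate, but we give no efficient algorithm for maximizing it over all compact sets.

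## 4 Proofs

### 4.1 Proof of Lemma 2.1

Let $\bar U$ be the average of $n$ independent variables with values in $[0,1]$, and let $u=\mathbb E\bar U$. Hoeffding [15, Theorem 1] bounds $\mathbb P(\bar U\ge v)$ for $v\ge u$, and $\mathbb P(\bar U\le v)$ for $v\le u$, by $e^{-n\,\mathrm{kl}(v,u)}$. Here $\mathrm{kl}$ is the Kullback divergence between Bernoulli laws. Since $\mathrm{kl}(v,u)\ge(\sqrt v-\sqrt u)^2$,

$$\mathbb P\big(|\sqrt{\bar U}-\sqrt u|>\sqrt{z/n}\big)\le2e^{-z}.$$

For $s=(S_m,\tau)$, both $\hat\delta_s(t)^2/\tau^2$ and $\tilde\delta_s(t)^2/\tau^2$ are such averages, with expectation $\delta_s(t)^2/\tau^2$. Take $z=w_m+4\ln n$ and sum over $m$, $\tau$ and $t$. The total probability of failure is at most $16(n+1)^2n^{-4}\le1/n$.

Replacing an arbitrary $S$ by $S_m$ changes $g_s$ uniformly by at most $d_H(S,S_m)$. By Minkowski's inequality, the same is true of $\delta_s$, $\hat\delta_s$ and $\tilde\delta_s$. The lemma follows. □

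### 4.2 Proof of Lemma 2.2

We drop the index $s$. For all $y$ and $z$,

$$g(y+z)^2\le g(y)^2+2\,r(y)\cdot z+|z|^2. \tag{6}$$

Indeed, $g(y+z)\le|y+z-\Pi(y)|$ if $\operatorname{dist}(y,S)<\tau$, and $g(y+z)\le\tau=g(y)$ otherwise. The function $g^2$ is Lipschitz, and (6) shows that its gradient is $2(y-\Pi(y))$ wherever it exists. In particular, $\Pi$ is uniquely defined almost everywhere. For later use, Gaussian integration by parts gives, for any $\sigma$,

$$\mathbb E[r(X)\cdot\sigma\xi\mid x^\star]=\tfrac12\,\mathbb E[g(X)^2(|\xi|^2-d)\mid x^\star]. \tag{7}$$

Now let $\sigma=1$, $D=\delta^2$ and $Y=X+\sqrt tZ$. Let $\phi_v$ be the centered Gaussian density with covariance $vI$. The function $D(t)=\iint g(y)^2\phi_{1+t}(y-x)\,dy\,d\mu(x)$ is smooth, and it is positive because $S\neq\mathbb R^d$. The heat equation and an integration by parts give

$$D'(t)=\frac{1}{1+t}\,\mathbb E[r(Y)\cdot(Y-x^\star)]. \tag{8}$$

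At $t=0$ this is $\langle r,\rho\rangle$, which proves the formula for $\delta'(0)$.

The next step is Stam's argument [22]. For $t>0$, given $(x^\star,Y)$, both $\xi$ and $Z/\sqrt t$ have conditional mean $(Y-x^\star)/(1+t)$. Also $\mathbb E[\xi\mid X,Z]=\rho(X)$. Hence, for every real $\beta$,

$$D'(t)=\mathbb E\Big[r(Y)\cdot\big(\beta\rho(X)+(1-\beta)Z/\sqrt t\big)\Big].$$

The second factor has mean square $\beta^2\kappa+(1-\beta)^2d/t$, which equals $\kappa/(1+\kappa t/d)$ for $\beta=d/(d+\kappa t)$. Since $\mathbb E|r(Y)|^2=D(t)$, the Cauchy–Schwarz inequality gives the bound on $\delta'$.

Finally, differentiate the Gaussian kernel in (8). With the standard Gaussian vector $\zeta=(Y-x^\star)/\sqrt{1+t}$,

$$D''(t)=\tfrac12(1+t)^{-3/2}\,\mathbb E\big[(r(Y)\cdot\zeta)(|\zeta|^2-d-2)\big].$$

Thus $|D''|\le C\delta$. We conclude with $\delta''=D''/(2\delta)-\delta'^2/\delta$ and $\delta'^2\le d/4$. □

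### 4.3 Proof of Lemma 2.3

Write $g,r$ and $g_0,r_0$ for the functions attached to $s$ and $s_0$. Put

$$F=ag^2-g_0^2,\qquad G=a^2g^2-g_0^2,\qquad\text{so that}\qquad(a-1)g_0^2=G-aF .$$

The field $ar-r_0$ controls both the gradient of $F$ and the value of $G$. Apply to this identity the linear form $\mathcal L(h)=\frac12\mathbb E[h(X)(|\xi|^2-d)]$. By (7),

$$\mathcal L(g_0^2)=\langle r_0,\xi\rangle,\qquad|\mathcal L(F)|=|\langle ar-r_0,\xi\rangle|\le e\sqrt d .$$

Since $G=|ar|^2-|r_0|^2$, we have $|G|\le|ar-r_0|(ag+g_0)$. As $g$ is 1-Lipschitz, $g(X)\le g(x^\star)+|\xi|$ and $\|g(x^\star)\|\le\|r\|+\sqrt d$. The independence of $x^\star$ and $\xi$ then yields

$$\big\|g(X)(|\xi|^2-d)\big\|\le C(1+\|r\|),$$

and likewise for $g_0$. By the Cauchy–Schwarz inequality,

$$|\mathcal L(G)|\le Ce\,(a+a\|r\|+1+\|r_0\|).$$

It remains to note that $a\|r\|\le\|r_0\|+e$. □

### 4.4 Proof of Theorem 2.1

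Rescale so that $\sigma=1$. The rescaled set $\mathcal D$ is a geometric grid of ratio 2 whose range includes $[2^{-n/2},2^{n/2}]$. Put $q=\frac1n\sum_i|\xi_i|^2$. By Gaussian concentration, $q\le d+C\sqrt{\ln n/n}$ with probability at least $1-1/n$. We work on the intersection of this event with that of Lemma 2.1. The rest of the argument is deterministic. Write $\eta=\eta(s_0)$ and $p_0=\operatorname{pen}(s_0)$.

*Step 1: the escape rate of $s_0$.* Let $\delta_0=\|r_{s_0}\|$ and $v_0=2\delta_{s_0}'(0)$. By (2) and (4),

$$2\delta_0v_0-\delta_0^2=d-R(s_0)\ge\gamma .$$

Since $v_0\le\sqrt\kappa\le\sqrt d$, this implies

$$v_0\ge\sqrt{d-R(s_0)},\qquad\kappa\ge\gamma,\qquad\frac{\gamma}{2\sqrt d}\le\delta_0\le2\sqrt d,\qquad\langle r_{s_0},\xi\rangle=\delta_0v_0\ge\frac\gamma2 . \tag{9}$$

The threshold of $s_0$ is at least $\delta_0$, so $p_0\ge C^{-1}\sqrt{\ln n/n}$. If $c$ is small, $n$ is therefore large, and (3) admits a value of $t$ within a factor 4 of $\sqrt{p_0}$. By Lemma 2.2, on $[0,t]$ we have $\delta_{s_0}\ge\delta_0/2$ and $\delta_{s_0}''\ge-C$. Lemma 2.1 then gives

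$$\operatorname{crit}(s_0)\ge\frac2t\big[\delta_{s_0}(t)-\delta_{s_0}(0)-5p_0\big]\ge v_0-C\sqrt{p_0}.$$

Put $V=\operatorname{crit}(\hat s)$. We have $1/n\le C\sqrt{p_0}$ and $d-R(s_0)=\kappa-(R(s_0)-R^\star)$. Hence, for small $c$,

$$V\ge\max\big\{\sqrt\gamma/2,\ \sqrt\kappa-C\eta\big\}. \tag{10}$$

*Step 2: crude bounds.* From now on $r,\delta,\hat\delta,\tilde\delta$ refer to $\hat s$. Let $p=\operatorname{pen}(\hat s)$, and let $t$ attain the maximum in (3). Since $V>0$, we have $\hat S\ne\mathbb R^d$. Lemma 2.1 and the integrated bound of Lemma 2.2 give

$$V+\frac{2p}t\le\frac2t\big[\delta(t)-\delta(0)\big]\le\frac{2\sqrt\kappa}{1+\sqrt{1+\kappa t/d}} . \tag{11}$$

In particular, $V\le\sqrt\kappa$. By (6), $\delta(t)^2\le\delta(0)^2+dt$, and the same holds for $\hat\delta$. It follows that $\delta(0)$ and $\hat\delta(0)$ are at most $d/V\le C$. Moreover, $\frac1n\sum_i|\hat x_i-x_i^\star|^2\le2q+2\hat\delta(0)^2$.

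All the left-hand sides in the theorem are thus bounded by a constant. We may therefore assume that $\eta$ is smaller than any given constant depending on $d$ and $\gamma$.

*Step 3: the selected residual is nearly proportional to $\rho$.* For small $\eta$, (10) and (11) give

$$t\le C\eta,\qquad p\le Ct\eta\le C\eta^2 .$$

Put $v=2\delta'(0)$. Since $\delta''\le C$, we also get $v\ge V-Ct\ge\sqrt\kappa-C\eta>0$. Let $a=\langle r,\rho\rangle/\|r\|^2$, which is positive. Then

$$\|ar-\rho\|^2=\kappa-v^2\le C\eta .$$

*Step 4: the factor is nearly one.* By (2), $e=\|ar-r_{s_0}\|\le C\sqrt\eta$. Lemma 2.3 and (9) give $|a-1|\le C\sqrt\eta\,(1+a)$, and hence $|a-1|\le C\sqrt\eta$ for small $\eta$. Therefore

$$R(\hat s)-R^\star=\|r-\rho\|^2\le C\eta .$$

It follows that $|\hat\delta(0)-\sqrt\kappa|\le p+\|r-\rho\|\le C\sqrt\eta$. We also have $|V-\sqrt\kappa|\le C\eta$ and $\kappa\ge\gamma$. This proves the bounds on $\hat\sigma^2=\hat\delta(0)/V$ and $\hat k=d-\hat\delta(0)V$.

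*Step 5: the loss at the observed points.* Let $m=\frac1n\sum_i(X_i-\hat x_i)\cdot\xi_i$ and $u=\sqrt{1+t}-1\le t/2$. Applying (6) with $y=X_i$ and $z=u\xi_i$ gives

$$\tilde\delta(t)^2\le\hat\delta(0)^2+2um+u^2q .$$

On the other hand, Lemma 2.1 and (3) give $\tilde\delta(t)\ge\hat\delta(t)-2p\ge\hat\delta(0)+tV/2$. Thus $m\ge\hat\delta(0)V-tq/4$. Since $|X_i-\hat x_i|\le g_{\hat s}(X_i)$,

$$\frac1n\sum_{i=1}^n|\hat x_i-x_i^\star|^2\le q-2m+\hat\delta(0)^2\le\Big(1+\frac t2\Big)q-V^2+\big(\hat\delta(0)-V\big)^2 .$$

As $q\le d+C\eta$, the right-hand side is at most $d-\kappa+C\eta=R^\star+C\eta$. □

### 4.5 Proof of Lemma 2.4

Let $\sigma=1$, and let $r_\infty$ be the residual of the plain projection. It differs from $r_s$ only where $|r_\infty|\ge\tau$, and there $|r_s-\rho|^2=\tau^2+|\rho|^2$. This quantity is at most $5|r_\infty-\rho|^2$ if $|\rho|\le\tau/2$, and at most $5|\rho|^2$ otherwise. Jensen's inequality gives $\mathbb Ee^{|\rho|^2/4}\le2^{d/2}$, so that $\mathbb E|\rho|^2\mathbf 1_{\{|\rho|>\tau/2\}}\le Ce^{-\tau^2/32}$. □

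### 4.6 Proof of Theorem 3.1

Write $z^\perp$ for the component of $z$ orthogonal to $T_x$. In $\xi^\perp$, we take $x=x^\star$.

*The Bayes residual.* Let $x$ satisfy (T). Then $\mu(B(x,u))\le C_xu^{k(x)}$ for all $u>0$. The convergence in (T) therefore extends uniformly to equicontinuous families of test functions with a common Gaussian bound. Since

$$\frac{\rho(x+\sigma z)}\sigma=\frac{\int\big(z-\frac{y-x}\sigma\big)\,\phi_1\big(z-\frac{y-x}\sigma\big)\,d\mu(y)}{\int\phi_1\big(z-\frac{y-x}\sigma\big)\,d\mu(y)},$$

we obtain

$$\rho(x+\sigma z)/\sigma\to z^\perp\quad\text{locally uniformly in }z. \tag{12}$$

The fourth moment of $\rho/\sigma$ is at most that of $\xi$. Hence $\|\rho/\sigma-\xi^\perp\|\to0$, and $R^\star/\sigma^2\to\bar k$.

*A good candidate.* Fix a small $\varepsilon>0$, and take $\tau\in\mathcal D$ with $\sigma/\varepsilon\le\tau\le2\sigma/\varepsilon$. Put

$$E_\sigma=\{x:\ |x|\le A,\ \mu(B(x,\sigma))\ge\sigma^K/A\}.$$

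By (T), we can fix $A\ge1/\varepsilon$ so large that, outside a set of $\mu$-measure $\varepsilon^3$, every $x$ satisfies (12) and belongs to $E_\sigma$ for all small $\sigma$. Call such points good. Let $s_0=(S_0,\tau)$, where $S_0$ is the compact set

$$S_0=\{y:\ \operatorname{dist}(y,E_\sigma)\le A\sigma,\ |\rho(y)|\le\varepsilon\sigma\}.$$

Let $x$ be good and $\sigma$ small. By (12), within the ball $|z|\le1/\varepsilon$, the set $(S_0-x)/\sigma$ contains $T_x$ and is contained in $\{|z^\perp|\le2\varepsilon\}$. Suppose that $|\xi|<1/(2\varepsilon)$, and let $z$ be a point of this set nearest to $\xi$. Then $|\xi-z|\le|\xi^\perp|$ and $|z^\perp|\le2\varepsilon$. The threshold is not reached, and

$$|r_{s_0}(X)/\sigma-\xi^\perp|^2=|\xi-z-\xi^\perp|^2\le2\,z^\perp\cdot\xi^\perp\le4\varepsilon|\xi| .$$

In all cases the left-hand side is at most $(2/\varepsilon+|\xi|)^2$. The reverse Fatou lemma gives $\limsup\|r_{s_0}/\sigma-\xi^\perp\|^2\le C\varepsilon$.

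A packing argument covers $E_\sigma$ by $A\sigma^{-K}$ balls of radius $2\sigma$. So, for each fixed $\theta>0$, the set $S_0$ is covered by $O(\sigma^{-K})$ balls of radius $\theta\sigma$. By (5) and the condition on $n$, $\operatorname{pen}(s_0)=o(\sigma)$. Consequently $\limsup\eta(s_0)\le C\varepsilon$, and (4) eventually holds with $\gamma=(d-\bar k)/2$.

*Conclusion.* The condition on $n$ implies $\ln(1/\sigma)=o(n)$, so Theorem 2.1 applies. As $\varepsilon$ is arbitrary, it gives statements 1 and 2. It also gives $\|r_{\hat s}/\sigma-\xi^\perp\|\to0$, and therefore

$$\big\|\,g_{\hat s}(X)/\sigma-|\xi^\perp|\,\big\|\to0 .$$

Since $\bar k<d$, the variable $|\xi^\perp|$ is unbounded, which forces $\hat\tau/\sigma\to\infty$.

Now let $A,\varepsilon$ be as in statement 3. For each $x$, the function $z\mapsto g_{\hat s}(x+\sigma z)/\sigma-|z^\perp|$ is 2-Lipschitz. If its absolute value exceeds $\varepsilon$ somewhere in $\{|z|\le A\}$, its Gaussian $L^2$ norm is bounded below in terms of $A$, $\varepsilon$ and $d$. By Markov's inequality, the set of such $x$ has vanishing $\mu$-measure. For the other points $x$, the threshold is inactive on this ball once $\hat\tau/\sigma>A+\varepsilon$. This proves statement 3. □

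### 4.7 Proof of Theorem 3.2

Let $\Gamma$ be the range of $f^\star$. Here (T) holds with $k(x)=K=1$. Put

$$\Gamma_j=\{x\in\Gamma:\ \mu(B(x,2\sigma))\le j\sigma\}.$$

Then, for every $y$,

$$\mu(\Gamma_j\cap B(y,\sigma))\le j\sigma,\qquad\text{and}\qquad\lim_{j\to\infty}\liminf_{\sigma\to0}\mu(\Gamma_j)=1 . \tag{13}$$

We first show that a curve which follows $\Gamma$ with no length to spare is straight at scale $\sigma$ around most points. The statement is deterministic.

**Lemma 4.1.** *Let $f_n:[0,L]\to\mathbb R^d$ have constant speed and length at most $L+o(1)$.*

1. *If $\operatorname{dist}(\cdot,f_n)\to0$ in $\mu$-measure, then, after suitable orientation, $f_n\to f^\star$ uniformly and $f_n'\to f^{\star\prime}$ in $L^2$.*
2. *If $s_n=(f_n([0,L]),\tau_n)$ satisfies $\tau_n/\sigma\to\infty$ and $\|r_{s_n}\|=O(\sigma)$, then $\langle r_{s_n},\sigma\xi\rangle/\sigma^2\to d-1$.*

*Proof of Lemma 4.1.* For statement 1, the $f_n$ are bounded and equi-Lipschitz. Any subsequential limit $f$ is 1-Lipschitz, and its range contains $\Gamma$. Since $\mathcal H^1(\Gamma)=L$, the closed set $f^{-1}(\Gamma)$ has full measure, so $f$ stays in the arc $\Gamma$. Within this arc, going from $f^\star(u)$ to $f^\star(u')$ takes time at least $|u-u'|$. As $f$ visits both ends, it equals $f^\star$ or its reversal. After orientation, $f_n'\to f^{\star\prime}$ weakly. Since $|f_n'|\le1+o(1)$ and $|f^{\star\prime}|=1$, the convergence is strong.

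For statement 2, note that $\|g_{s_n}(x^\star)\|=O(\sigma)$. For fixed $A\ge1$ and large $n$, this gives

$$\mu\{x:\operatorname{dist}(x,f_n)>A\sigma\}\le C/A^2 .$$

In particular, statement 1 applies.

Fix $\varepsilon>0$. Egorov's theorem provides a compact set $E\subset(0,L)$, of measure more than $L-\varepsilon$, on which the difference quotients of $f^\star$ converge uniformly to a unit vector $f^{\star\prime}$. Let $E_n$ be the subset of $E$ on which the Hardy–Littlewood maximal function of $f_n'-f^{\star\prime}$ is at most $(\int|f_n'-f^{\star\prime}|)^{1/2}$. By the weak maximal inequality, the measure of $E\setminus E_n$ tends to zero. For $u\in E_n$,

$$\frac{|f_n(u+h)-f_n(u)-hf^{\star\prime}(u)|}{|h|}\to0\qquad\text{uniformly as }n\to\infty\text{ and }h\to0 .$$

For $|h|$ bounded away from zero, $|f_n(u+h)-f_n(u)|$ is eventually bounded away from zero, because $f^\star$ is injective. Hence, on every bounded ball and uniformly in $u\in E_n$, the whole set $(f_n([0,L])-f_n(u))/\sigma$ approaches a line.

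Call $x$ regular if it lies within $(A+2)\sigma$ of $f_n(E_n)$. Uniformly over such $x$, the function $z\mapsto g_{s_n}(x+\sigma z)/\sigma$ is locally within $o(1)$ of the distance to a line, and it is bounded by $A+2+|z|$. For the distance to any line, both sides of (7) equal $(d-1)\sigma^2$. Thus

$$\mathbb E[r_{s_n}(X)\cdot\sigma\xi\mid x^\star=x]=(d-1+o(1))\sigma^2$$

uniformly over regular $x$.

Cut $[0,L]$ into intervals of length $\sigma$, the last one possibly shorter. For large $n$, at most $2\varepsilon/\sigma+1$ of them miss $E_n$. An irregular point within $A\sigma$ of $f_n$ is within $A\sigma$ of the image of one of these intervals. By (13), the irregular points have mass at most

$$C/A^2+\mu(\Gamma\setminus\Gamma_j)+CA^dj\varepsilon+o(1).$$

By the Cauchy–Schwarz inequality, their contribution to $\langle r_{s_n},\sigma\xi\rangle/\sigma^2$ is at most a constant times the square root of this mass. Let $\varepsilon\to0$, and then $j,A\to\infty$. □

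*The curve $\hat f_L$ is a good candidate.* Since $f^\star$ is injective and has a unit derivative almost everywhere, $(\Gamma-x)/\sigma$ converges locally to a line through $0$ for $\mu$-almost every $x$. Also $\operatorname{dist}(X,\Gamma)\le\sigma|\xi|$. Dominated convergence gives

$$\mathbb E[\operatorname{dist}(X,\Gamma)^2\mid x^\star]/\sigma^2\to d-1\quad\text{almost surely and boundedly.} \tag{14}$$

By Chebyshev's inequality, $\Delta_n(f^\star)/\sigma^2\to d-1$ in probability. We work on events of probability tending to one, contained in the event of Section 4.4, on which this convergence is uniform. There $\Delta_n(\hat f_L)\le(d-1+o(1))\sigma^2$. In particular, $\hat f_L$ comes within $O(\sigma)$ of $\Gamma$, and so it lies in a fixed ball.

A curve of length at most $L$ is covered by $1+L/u$ balls of radius $u$. By (5), we can let $\tau_n/\sigma\to\infty$ so slowly that $s_0=(\hat f_L,\tau_n)$ satisfies $\operatorname{pen}(s_0)=o(\sigma)$. Lemma 2.1 gives $\|r_{s_0}\|^2\le(d-1+o(1))\sigma^2$. Lemma 4.1, applied along any sequence of outcomes in our events, then yields

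$$R(s_0)=d\sigma^2-2\langle r_{s_0},\sigma\xi\rangle+\|r_{s_0}\|^2\le(1+o(1))\sigma^2 .$$

Hence $\eta(s_0)\to0$, and (4) holds with $\gamma=1/2$. The last part of Section 4.6 now gives the three conclusions of Theorem 3.1. In particular,

$$\Delta_n(\hat f_{\hat\ell})\ge\hat\delta_{\hat s}(0)^2=\hat\sigma^2(d-\hat k)=(d-1+o(1))\sigma^2 . \tag{15}$$

*Longer curves are not selected.* Let $J\subset[0,L]$ be an interval and $0<\theta\le1/2$. At points of $f^\star(J)$ spaced $\sigma$ apart in arc length, insert into $f^\star$ a closed detour visiting a $\theta\sigma$-net of the surrounding ball of radius $\sigma/\theta$. The resulting curve $f_{J,\theta}$ has length at most $L+C_\theta(|J|+\sigma)$, and its range contains $\Gamma$.

If $x^\star\in f^\star(J)$, the distance from $X$ to this curve is at most $\theta\sigma$ when $|\xi|\le1/\theta-1$, and it is always at most $\sigma|\xi|$. Put $\pi_J=\mathbb P(U_1\in J)>0$. By (14) and Chebyshev's inequality,

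$$\Delta_n(f_{J,\theta})/\sigma^2\le(d-1)(1-\pi_J)+C\theta^2\pi_J+o_{\mathbb P}(1). \tag{16}$$

Fix $\varepsilon>0$. Choose $\theta$ with $C\theta^2\le1/2$, and then $J$ with $C_\theta|J|<\varepsilon$. With probability tending to one, all $\ell\ge L+\varepsilon$ satisfy $\Delta_n(\hat f_\ell)\le(d-1-\pi_J/4)\sigma^2$. By (15), $\hat\ell<L+\varepsilon$.

Finally, statement 3 of Theorem 3.1, taken at $z=0$, shows that $\operatorname{dist}(\cdot,\hat f_{\hat\ell})\to0$ in $\mu$-measure. The first part of Lemma 4.1 gives the uniform convergence to $f^\star$. It also shows that the length of $\hat f_{\hat\ell}$ tends to $L$, so that $\hat\ell\ge L-o_{\mathbb P}(1)$. □

### 4.8 Proof of Proposition 3.1

We may assume that $A\ge\max(L,\ell_0)$. By (13), fix $j$ such that $\mu(\Gamma_j)\ge3/4$ for small $\sigma$. The law of $X$ restricted to $\{x^\star\in\Gamma_j\}$ has density at most $Cj\sigma^{1-d}$. The $u\sigma$-neighborhood of a curve of length at most $A$ has volume at most $C(A+u\sigma)(u\sigma)^{d-1}$. For a small fixed $u<1$, every such neighborhood therefore has probability at most $1/2$.

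As in Section 4.7, $\hat f_A$ lies in a fixed ball with probability tending to one. Apply Lemma 2.1 and (5) with $\tau\in[\sigma,2\sigma]$. We obtain a constant $\beta>0$ such that, with probability tending to one,

$$\Delta_n(\hat f_\ell)\ge\Delta_n(\hat f_A)\ge2\beta\sigma^2\qquad\text{for all }\ell\le A .$$

By (16) with $J=[0,L]$, for each $\beta'>0$ there is a length $\Lambda(\beta')>A$ such that $\Delta_n(\hat f_{\Lambda(\beta')})\le\beta'\sigma^2$ with probability tending to one. For $\Lambda\ge\Lambda(\beta')$, this gives $0\le\hat c_\Lambda\le C\beta'\sigma^2$.

Put $\ell_1=\Lambda(\beta)$, and choose $\beta'$ so small that $2C\beta'(\varphi(\ell_1)-\varphi(\ell_0))<\beta$. If $\Lambda\ge\max(\ell_1,\Lambda(\beta'))$, the penalized criterion is then strictly smaller at $\ell_1$ than at every $\ell\in[\ell_0,A]$. □

### 4.9 Proof of Theorem 3.3

Let $b>0$ be the reach of $M$. Put $y=\Pi_M(X)$ and $h=|X-y|\le\sigma|\xi|$, and suppose first that $h\le b/2$. The law of $x^\star$ given $X$ is proportional to $e^{-Q(z)/2\sigma^2}d\mu(z)$, where

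$$Q(z)=|z-y|^2-2(X-y)\cdot(z-y).$$

Federer's inequality [9, Theorem 4.8] states that $|(X-y)\cdot(z-y)|\le h|z-y|^2/(2b)$ for $z\in M$. Thus $\frac12|z-y|^2\le Q(z)\le\frac32|z-y|^2$. The total weight is at least $c\sigma^k$, and the weight outside a neighborhood of $y$ of fixed size is at most $e^{-c/\sigma^2}$.

In this neighborhood, write $M$ as a graph $z=y+v+O(|v|^2)$ over a ball of $T_y$, with a normal remainder. In the variable $v$, the measure $\mu$ has density $\alpha(y)(1+O(|v|))$. The weight therefore differs from $\alpha(y)e^{-|v|^2/2\sigma^2}$ by at most

$$C\Big(|v|+\frac{h|v|^2+|v|^4}{\sigma^2}\Big)e^{-|v|^2/4\sigma^2}.$$

The Gaussian weight is even in $v$, so integration gives $|\mathbb E[x^\star\mid X]-y|\le C\sigma(\sigma+h)$. The event $h>b/2$ has probability at most $Ce^{-c/\sigma^2}$, and on it this difference is bounded by the diameter of $M$. Hence

$$R(M,\infty)-R^\star\le C\sigma^4 .$$

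Next, $|y-x^\star|\le2\sigma|\xi|$, the vector $X-y$ is normal to $M$ at $y$, and the tangent spaces vary in a Lipschitz way. It follows that $y-x^\star=\sigma(\xi-\xi^\perp)+O(\sigma^2|\xi|^2)$. Therefore $R(M,\infty)$ and $R^\star$ both equal $k\sigma^2+O(\sigma^3)$.

Take $\tau\in\mathcal D$ between $8\sigma\sqrt{\ln(1/\sigma)}$ and twice this value, and let $s_0=(M,\tau)$. Lemma 2.4 gives $R(s_0)-R^\star\le C\sigma^4$. Apply (5) with $u$ of order $\sigma^5$ and $N\le C\sigma^{-5k}$. Since $n\ge\sigma^{-5k-9}$, we get $\operatorname{pen}(s_0)\le C\sigma^5$, and so $\eta(s_0)\le C\sigma^2$.

Theorem 2.1 with $\gamma=1/2$ now gives the bounds on $\hat k$ and $\hat\sigma$. Finally, by (2),

$$\|\Pi_{\hat s}-\Pi_M\|\le\sqrt{R(\hat s)-R^\star}+\sqrt{R(M,\infty)-R^\star}\le C\sigma^2 .\qquad\square$$
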